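# How many cuts can monoidal strengthening save in MIQCPs?

Claude

*Autonomous unpublished manuscript*

**Abstract** Chmiela, Muñoz and Serrano strengthened intersection cuts for non-convex quadratic constraints with a monoid, and proved that the resulting coefficients are optimal for their maximal quadratic-free set. We study what other maximal sets and monoids can achieve. If an indefinite quadratic has one positive eigenvalue and no purely linear variables, then the mixed-integer points removed by any such cut with $k$ integer variables lie in $k+1$ convex infeasible sets. The same holds for the cuts of Chmiela et al. with any number of positive eigenvalues, and their cuts attain this bound. We deduce exponential lower bounds for branch-and-cut methods that access the quadratic only through these cuts. For instance, with linearly many rays per cut, certifying the maximum cut of $K_p$ within a factor $1+o(1)$ takes $2^{p-o(p)}$ cuts. In contrast, we construct instances with two positive eigenvalues and $p$ binary variables that need $2^{p-o(p)}$ cuts of Chmiela et al., but only one strengthened cut from another maximal set.

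**Keywords** MIQCP · monoidal strengthening · intersection cuts · lower bounds

## 1 Introduction

Intersection cuts [14, 1] give a general way of enforcing a constraint

$$z\in S:=\{z\in\mathbb R^p : q(z)\le 0\}, \tag{1.1}$$

where $q$ is a non-convex quadratic. A simplex tableau expresses the variables as $z=f+\sum_i r^is_i$ with $s\ge0$. Suppose that $f$ lies in the interior of an *$S$-free* set $C$, that is, a convex set with no point of $S$ in its interior. Writing $C=\{z:\phi(z-f)\le1\}$ with $\phi$ sublinear, one obtains the valid inequality

$$\sum_i\phi(r^i)s_i\ge1. \tag{1.2}$$

Muñoz and Serrano [11] constructed maximal $S$-free sets for (1.1), and the corresponding cuts were implemented in [4]. Muñoz, Paat and Serrano [9, 10] have since described all maximal quadratic-free sets.

In a mixed-integer quadratically constrained program (MIQCP) some of the $s_i$ are integer, and their coefficients can be lowered by the *monoidal strengthening* of Balas and Jeroslow [2]. Chmiela, Muñoz and Serrano [5] found a suitable monoid for the sets of [11] when $q$ has the form $\kappa+\|x\|^2-\|y\|^2$ with $\kappa>0$. We call the resulting inequalities *CMS cuts*. They also proved unique lifting: once the continuous coefficients are fixed, the integer coefficients of a CMS cut cannot be improved.

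That theorem concerns one cut from one set. It does not say how much of an algorithm's work the strengthening saves, or whether a different maximal set with its own monoid could save more. We address both questions by counting the cuts needed to exclude all points of $\{\pm1\}^p$. The answers depend on the number of positive eigenvalues of $q$.

Lower bounds for branch-and-cut are well studied in integer programming; see [3] and its references. The closest quadratic result that we know is the example of Hijazi, Bonami and Ouorou [7], on which outer approximation of a ball takes exponentially many steps. Like the hiding sets of Kaibel and Weltge [8], it relies on each inequality excluding a convex region that misses the feasible set. This fails for strengthened cuts, which may cut through $S$ between integer points. Our first result restores convexity at a small cost.

**Contributions** Throughout, $q$ has a negative eigenvalue, and only cuts from maximal sets are strengthened. We do not treat liftings that do not come from a monoid.

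1. If $q$ has at most one positive eigenvalue and no purely linear variables, then for *every* maximal set and *every* monoid, the mixed-integer points removed by a cut with $k$ integer variables lie in $k+1$ simple convex sets that miss $S$. CMS cuts obey this bound for any number of positive eigenvalues, and they attain it (Section 3).
2. Let $Q$ be *any* symmetric matrix with $m$ eigenvalues at most $-1$ and with positive eigenvalues summing to $o(p^2)$. Certifying a lower bound of $-o(p^2)$ for $z^{\mathsf T}Qz$ on $\{\pm1\}^p$ takes $2^{m-o(p)}$ of the cuts in (1), if each has $O(p)$ rays. Neither the order $p^2$ nor the exponent $m$ can be improved in general (Section 4).
3. With two positive eigenvalues, one strengthened cut from another maximal set can replace $2^{p-o(p)}$ CMS cuts, out of the $2^p$ that always suffice. With linearly many positive eigenvalues, an exponential saving is possible with coefficients in closed form (Section 5).

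## 2 Monoidal cuts and refutations

All $S$-free sets below are closed, convex and full-dimensional. Since $q$ has a negative eigenvalue, it has no local minimum. Hence such a set is $S$-free if and only if $q\ge0$ on it.

Fix $f\in\mathbb R^p$, rays $r^1,\dots,r^N$ and a set $I\subseteq[N]$ of integer variables, and write $z(s)=f+\sum_ir^is_i$. Let $C=\{z:\phi(z-f)\le1\}$ be a maximal $S$-free set, with $\phi:\mathbb R^p\to\mathbb R$ sublinear. A *monoid* is a set that contains $0$ and is closed under addition. We call a monoid $M$ *admissible* for $C$ if $C+w$ is $S$-free for every $w\in-M$.

Given an admissible $M$, choose $w^i\in-M$ for $i\in I$, and put $w^i=0$ for $i\notin I$. The corresponding *monoidal cut* is

$$\alpha^{\mathsf T}s\ge1,\qquad\text{where }\alpha_i=\phi(r^i-w^i). \tag{2.1}$$

Let $\Delta=\{s\in\mathbb R^N_+:\alpha^{\mathsf T}s<1\}$. The cut *removes* the points of

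$$R=\{z(s): s\in\Delta,\ s_i\in\mathbb Z\text{ for all }i\in I\}.$$

By sublinearity,

$$z(s)-\sum_is_iw^i\in\operatorname{int}C\qquad\text{for all }s\in\Delta. \tag{2.2}$$

Admissibility now gives $R\cap S=\emptyset$, which is the validity theorem of [2]. Usually one takes the infimum over $w^i$ in (2.1). Even if it is not attained, any finite set of points removed by the limiting cut is removed by a cut of the form (2.1), so our counting results cover that case too.

A *refutation* is a family of cuts whose removed sets cover $\{\pm1\}^p$. It certifies that $q>0$ on $\{\pm1\}^p$. Each cut may have its own $f$, rays, $I$, $C$ and $M$.

**Remark 2.1** Consider a branch-and-cut method that proves $S\cap\{\pm1\}^p=\emptyset$. Let it branch arbitrarily and add, at no cost, any inequality valid for the binary points that remain at the current node. Suppose that it uses $q$ only to generate cuts (1.2) or (2.1). Follow a binary point down the tree. The first inequality that excludes it is one of these cuts, and the point lies in the removed set of that cut. The cuts therefore form a refutation. For tableaux in the original variables $N=p$, however many inequalities have been added. Methods that also linearize $q$ or solve semidefinite relaxations are outside this model.

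A *wedge of order $N$* is an affine image of a set $\{s\in\mathbb R^N_+:\alpha^{\mathsf T}s<\beta\}$, for arbitrary $\alpha$ and $\beta$. Wedges are convex, and a wedge of order $N$ is also one of order $N+1$. The points removed by an unstrengthened cut (1.2), from any $S$-free set, lie in a single wedge disjoint from $S$. We measure a strengthened cut by the number of such wedges needed to cover $R$.

## 3 The case of one positive eigenvalue

We call $q$ *hyperbolic* if

$$q(z)=\kappa+\xi(z)^2-\|\eta(z)\|^2$$

for a constant $\kappa$, a real-valued affine function $\xi$ and a vector-valued affine map $\eta$. This includes every quadratic with at most one positive eigenvalue and no purely linear variable after diagonalization.

We first show, for an arbitrary quadratic, that a maximal set cannot jump over $S$ twice in the same direction.

**Lemma 3.1** *If $C$ is maximal $S$-free and $C+w$ is $S$-free, then $C+\tau w$ is $S$-free for every real $\tau\ge1$.*

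*Proof* Suppose that $q(z)<0$ for some $z=c_0+\tau w$ with $c_0\in C$ and $\tau>1$. Put $\theta=1/\tau$. For $c\in C$ consider $g(t)=q((1-t)c+tz)$, a polynomial of degree at most two. We have $g(0)\ge0$ and $g(1)<0$. Also $g(\theta)\ge0$, because $(1-\theta)c+\theta z\in C+w$.

If $g(t)<0$ for some $t\in(0,\theta)$, then $g$ is strictly convex. It is then negative on all of $[t,1]$, which contains $\theta$. This is impossible, so $g\ge0$ on $[0,\theta]$.

Thus $q\ge0$ on the convex set $\{(1-t)c+tz:c\in C,\ 0\le t\le\theta\}$, which contains $C$. By maximality this set equals $C$. Hence $c\mapsto(1-\theta)c+\theta z$ maps $C$ into itself. Its iterates converge to $z$, so $z\in C$, contradicting $q(z)<0$. ∎

**Theorem 3.1** *Let $q$ be hyperbolic. The removed set of any monoidal cut with $N$ rays and $k$ integer variables is covered by at most $k+1$ wedges of order $N+1$, each disjoint from $S$.*

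*Proof* Let $\xi_0$ and $\eta_0$ be the linear parts of $\xi$ and $\eta$, and let $V$ be their common kernel. Translations by $V$ preserve $q$, so maximality gives $C+V=C$. Let $u^i$ be the orthogonal projection of $w^i$ onto $V^\perp$, and put

$$u(s)=\sum_{i\in I}s_iu^i,\qquad c(s)=z(s)-u(s).$$

By (2.2), $c(s)\in\operatorname{int}C$ for all $s\in\Delta$. By admissibility, $C+u(s)$ is $S$-free for all $s\in\mathbb Z^N_+$.

For $s\in\mathbb Z_+^N$ we thus have $q(f+j\,u(s))\ge0$ for every $j\in\mathbb N$. Letting $j\to\infty$ gives $|\xi_0(u(s))|\ge\|\eta_0(u(s))\|$. By scaling and continuity, as in [5, Section 3], this holds for all real $s\ge0$. Since $u(s)\in V^\perp$, we obtain

$$s\ge0\ \text{ and }\ \xi_0(u(s))=0\quad\Longrightarrow\quad u(s)=0. \tag{3.1}$$

*Case 1: the numbers $\xi_0(u^i)$ do not take both signs.* Replacing $\xi$ by $-\xi$ if necessary, we assume they are nonnegative. By (3.1), we can label the nonzero vectors $u^i$ as $u^1,\dots,u^{k'}$, with $k'\le k$, so that

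$$0<\xi_0(u^1)\le\dots\le\xi_0(u^{k'}).$$

Define

$$\begin{aligned}
\Delta_0&=\{s\in\Delta:s_1=\dots=s_{k'}=0\},\\
\Delta_j&=\{s\in\Delta:s_j\ge1,\ s_{j+1}=\dots=s_{k'}=0\},\qquad j=1,\dots,k'.
\end{aligned}$$

The sets $z(\Delta_j)$ are wedges, and they cover $R$. Moreover, $z(\Delta_0)\subseteq\operatorname{int}C$.

Let $s\in\Delta_j$ with $j\ge1$. For $i\le j$ put $\tau_i=\xi_0(u(s))/\xi_0(u^i)$. The ordering and $s_j\ge1$ give $\tau_i\ge1$. Furthermore,

$$z(s)=\sum_{i\le j}\frac{s_i}{\tau_i}\big(c(s)+\tau_iu^i\big),\qquad\sum_{i\le j}\frac{s_i}{\tau_i}=1 .$$

By Lemma 3.1, $q$ is positive at each point $c(s)+\tau_iu^i$. All these points lie on one level set of $\xi$, where $q$ is concave. Hence $q(z(s))>0$.

*Case 2: both signs occur.* Then $k\ge2$. By (3.1), $u^i$ and $u^j$ are parallel whenever $\xi_0(u^i)>0>\xi_0(u^j)$, and $u^i=0$ whenever $\xi_0(u^i)=0$. Thus $u(s)=\tau(s)v$ for a fixed vector $v$ and a linear function $\tau$.

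Let $\tau_+$ be the infimum of the positive values of $\tau$ on $\mathbb Z^N_+$, and let $\tau_-$ be the supremum of its negative values there. By Lemma 3.1 and continuity, $C+tv$ is $S$-free for $t\ge\tau_+$ and for $t\le\tau_-$. The three wedges

$$c(\Delta),\qquad c(\Delta)+[\tau_+,\infty)v,\qquad c(\Delta)+(-\infty,\tau_-]v$$

therefore miss $S$, and they cover $R$. ∎

For a general $q$, a *hyperbolic cut* is a monoidal cut for a set $\{z:\tilde q(z)\le0\}\supseteq S$, where $\tilde q$ is hyperbolic and $\tilde q\le q$ on $\mathbb R^p$. Such a $\tilde q$ also has a negative eigenvalue. The conclusion of Theorem 3.1 thus holds for every hyperbolic cut.

To see that this class contains the CMS cuts, we recall their setting. Up to a positive factor and free variables, $q$ is the restriction of $\|x\|^2-\|y\|^2$ to a hyperplane $H=\{(x,y):a^{\mathsf T}x+d^{\mathsf T}y=-1\}$, and

$$C=\{(x,y)\in H:\|y\|\le\lambda^{\mathsf T}x\},\qquad\|a\|=\|\lambda\|=1,\quad\|d\|<-\lambda^{\mathsf T}a<1 .$$

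This set is maximal $S$-free [11], and [5, Section 4] constructs an admissible monoid for it.

**Proposition 3.1** *Every CMS cut is a hyperbolic cut, for any choice of the coordinates $(x,y)$ and of $\lambda$ as above.*

*Proof* Let $P$ be the plane spanned by $a$ and $\lambda$, let $\pi$ be the orthogonal projection onto $P$, and let $e\in P$ be a unit vector orthogonal to $a$. On $H$ define

$$\tilde q=\|\pi x\|^2-\|y\|^2=(e^{\mathsf T}x)^2+(1+d^{\mathsf T}y)^2-\|y\|^2 .$$

Clearly $\tilde q\le q$. Since $\|d\|<1$, the last two terms form a strictly concave function of $y$. Completing the square shows that $\tilde q$ is hyperbolic.

The set $\tilde S=\{\tilde q\le0\}$ equals $S+(P^\perp\times\{0\})$. The set $C$ and all its translates are invariant under $P^\perp\times\{0\}$, so they are $\tilde S$-free whenever they are $S$-free. In particular the monoid remains admissible. Finally, $C$ is maximal $\tilde S$-free because $S\subseteq\tilde S$. ∎

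The next example shows that CMS cuts attain the bound of Theorem 3.1.

*Example 3.1* Let $q(x,y)=1+x^2-y^2$ on $\mathbb R^2$ and $g(x)=\sqrt{1+x^2}$. For small $\varepsilon>0$ put $z^i=(i+1,\,g(i+1)-\varepsilon)$, $i=0,\dots,k$. Take $f=z^0$ and the integer rays $r^i=z^i-f$, $i=1,\dots,k$. The construction of [5] gives $C=\{\sqrt2\,|y|\le x+1\}$, with apex $\nu=(-1,0)$, and

$$-M=\{0\}\cup(L-\nu),\qquad L=\{(x,y):x\ge1,\ |y|\le g(x)\}.$$

For $i\ge1$ we have $z^i\in\operatorname{int}L$. Hence $w^i=z^i-\nu-\delta(f-\nu)$ belongs to $-M$ for small $\delta>0$, and

$$\phi(r^i-w^i)=(1-\delta)\,\phi(\nu-f)=1-\delta .$$

The CMS cut therefore removes $z^0,\dots,z^k$. Since $g$ is strictly convex, the midpoint of any two of these points lies in $S$ when $\varepsilon$ is small. No $k$ convex sets disjoint from $S$ can cover them.

## 4 A lower bound for binary quadratic programs

In this section $q(z)=z^{\mathsf T}Qz+\kappa$ with $Q$ symmetric and $\kappa>0$. This is the type of quadratic treated in [5], and a refutation certifies that $z^{\mathsf T}Qz>-\kappa$ on $\{\pm1\}^p$. We write $Q_+$ for the positive semidefinite part of $Q$, and $\binom N{\le j}=\sum_{i\le j}\binom Ni$.

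By Theorem 3.1, it remains to show that a wedge disjoint from $S$ contains few binary points. The underlying principle, familiar from volume computation [6], is that a simple polytope inside a ball is small. We need the following discrete version.

**Lemma 4.1** *Let $\Pi=\{s\in\mathbb R^N_+:Gs\le g\}$ with $\operatorname{rank}G\le3$. Let $F$ be an affine map with $\|F(s)\|\le\rho$ on $\Pi$, where $\rho>0$. Let $y(z)=Wz+y_0$, where $\|Wv\|\ge\|v\|$ for all $v$ in an $m$-dimensional subspace of $\mathbb R^p$. Then, for every integer $t\ge(\rho^2p)^{1/3}$,*

$$\big|\{z\in\{\pm1\}^p:y(z)\in F(\Pi)\}\big|\le2^{\,p-m+6t}\binom N{\le3t}.$$

*Proof* See Appendix A.1.

**Theorem 4.1** *Suppose that $Q$ has at least $m\ge1$ eigenvalues that are at most $-1$. Put $\Lambda=\kappa+p+2\operatorname{tr}Q_+$ and $t=\lceil(2\Lambda p)^{1/3}\rceil$. Every refutation by hyperbolic cuts with at most $N$ rays each contains at least*

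$$\frac{2^{\,m-6t-1}}{(N+1)\binom{N+1}{\le3t}}$$

*cuts. If $N=O(p)$ and $\kappa+\operatorname{tr}Q_+=o(p^2)$, this number is $2^{m-o(p)}$.*

*Proof* The average of $z^{\mathsf T}Q_+z$ over $\{\pm1\}^p$ is $\operatorname{tr}Q_+$. By Markov's inequality, the set

$$X=\{z\in\{\pm1\}^p:z^{\mathsf T}Q_+z\le2\operatorname{tr}Q_+\}$$

has at least $2^{p-1}$ elements. The function $\bar q(z)=z^{\mathsf T}Q_+z+\|z\|^2+\kappa$ is at most $\Lambda$ on $X$.

Consider one cut, with hyperbolic minorant $\tilde q\le q\le\bar q$. We first choose suitable coordinates for $\tilde q$. Homogenize $\tilde q$ and $\bar q$ to quadratic forms on $\mathbb R^{p+1}$. The second form is positive definite and dominates the first. Simultaneous diagonalization gives affine functions $\ell_0,\dots,\ell_p$ with

$$\bar q=\sum_i\ell_i^2,\qquad\tilde q=\sum_i\theta_i\ell_i^2,\qquad\theta_i\le1 .$$

The homogenization of a hyperbolic function is nonpositive on a subspace of codimension at most two, so at most two $\theta_i$ are positive. Hence

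$$\tilde q=h_1^2+h_2^2-\|y\|^2,$$

where $h_1,h_2,y$ are affine and $h_1^2+h_2^2\le\bar q\le\Lambda$ on $X$.

Let $W$ be the linear part of $y$. Comparing quadratic parts in $\tilde q\le q$ gives $\|Wv\|^2\ge-v^{\mathsf T}Qv$ for all $v$. Thus $\|Wv\|\ge\|v\|$ on an $m$-dimensional subspace.

By Theorem 3.1, the removed set is covered by at most $N+1$ nonempty wedges on which $\tilde q>0$. Write one of them as $T=\zeta(\{s\in\mathbb R^{N+1}_+:\alpha^{\mathsf T}s<\beta\})$ with $\zeta$ affine, and let

$$\Pi=\big\{s\in\mathbb R^{N+1}_+:\alpha^{\mathsf T}s\le\beta,\ |h_1(\zeta(s))|\le\sqrt\Lambda,\ |h_2(\zeta(s))|\le\sqrt\Lambda\big\}.$$

These constraints have rank at most three, and $T\cap X\subseteq\zeta(\Pi)\subseteq\operatorname{cl}T$. Since $\tilde q\ge0$ on $\operatorname{cl}T$, the map $F=y\circ\zeta$ satisfies $\|F\|^2\le2\Lambda$ on $\Pi$. Lemma 4.1 yields

$$|T\cap X|\le2^{\,p-m+6t}\binom{N+1}{\le3t}.$$

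Each cut removes at most $N+1$ times this many points of $X$, which proves the bound. Under the asymptotic assumptions $t=o(p)$, so the denominator is $2^{o(p)}$. ∎

If the eigenvalues of $Q$ are bounded by a constant in absolute value, then the true minimum is at least $-O(p)$. The lower bound thus applies even to certificates that miss the optimum by a factor of almost $p$.

When $Q$ has one positive eigenvalue, $q$ is itself hyperbolic, and Theorem 4.1 covers all maximal sets and all monoids.

**Corollary 4.1** *Let $Q$ be the adjacency matrix of $K_p$ and let $0<\kappa=o(p^2)$. A refutation then certifies that every cut of $K_p$ has fewer than $(p(p-1)+\kappa)/4=(1+o(1))p^2/4$ edges. Every refutation by monoidal cuts with $O(p)$ rays has size at least $2^{p-o(p)}$.*

*Proof* The cut defined by $z$ has $(p(p-1)-z^{\mathsf T}Qz)/4$ edges. The matrix $Q$ has the simple eigenvalue $p-1$, and its other $p-1$ eigenvalues equal $-1$. ∎

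**Remark 4.1** The order $p^2$ is best possible. Suppose that all eigenvalues of $Q$ are at least $-\theta$ and that $\kappa\ge9\theta p^2$. For $\tilde q=\kappa-\theta\|z\|^2$, the maximal free set is a ball of radius at least $3p$. Take $f=-\mathbf 1$ and $r^i=2e_i$. Then $\|f+(p+1)r^i\|^2=4p^2+5p\le9p^2$, so all coefficients in (1.2) are at most $1/(p+1)$. This single cut removes every binary point.

The exponent $m$ cannot be increased in general either. Let $Q=\operatorname{diag}(-I_m,I_{p-m})$ and $\kappa>m$, and use $\tilde q=\kappa-\sum_{i\le m}z_i^2$. The rays $2e_i$ with $i>m$ get coefficient zero, so one cut for each of the $2^m$ values of $(z_1,\dots,z_m)$ gives a refutation.

## 5 The case of two or more positive eigenvalues

The proof of Theorem 3.1 orders the translations along the one direction in which $q$ is convex. A second convex direction lets a narrow set move around $S$, and the monoid can then encode a knapsack equation. CMS cuts cannot use such a direction, by Proposition 3.1.

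### 5.1 One cut in place of $2^{p-o(p)}$

Let $l\ge2$ and $p=l(l+1)$. Partition $[p]$ into blocks $B_1,\dots,B_l$ with $|B_j|=2j$, and put $\sigma_j(z)=\frac12\sum_{i\in B_j}z_i$. The subspace $E=\{z:\sigma_j(z)=0\text{ for all }j\}$ has dimension $m=p-l$. Let $y(z)\in\mathbb R^m$ be the orthogonal projection of $z$ onto $E$, written in an orthonormal basis. Set

$$\kappa=16\,l^3,\qquad\mu=\sqrt{2m\kappa},\qquad A=\lceil4\mu\rceil+p,$$

and define

$$x_1=A\sum_{j=1}^l\sigma_j,\qquad x_2=A\sum_{j=2}^lp^{2j}(\sigma_j-j\sigma_1),\qquad q=\kappa+x_1^2+x_2^2-\|y\|^2. \tag{5.1}$$

The form $x_2$ is the classical aggregation of several integer equations into one. The linear forms $x_1,x_2,y_1,\dots,y_m$ are independent, so $q$ has exactly two positive eigenvalues and is of the type treated in [5]. Its coefficients are rational and have encoding length polynomial in $p$.

**Proposition 5.1** *For $q$ as in (5.1), there is a maximal $S$-free set $C$ with $-\mathbf 1\in\operatorname{int}C$ for which the monoid $M=-2\mathbb Z^p_+$ is admissible.*

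*Proof* See Appendix A.2.

**Theorem 5.1** *Let $q$ be as in (5.1).*

*(i) A single monoidal cut, generated at the vertex $-\mathbf 1$ of $[-1,1]^p$, is a refutation.*

*(ii) Consider a refutation consisting of hyperbolic cuts, such as CMS cuts, and of unstrengthened intersection cuts from arbitrary $S$-free sets. If each cut has $p^{O(1)}$ rays, then the refutation has size at least $2^{\,p-O(p^{5/6}\log p)}$.*

*Proof* For (i), take $C$ and $M$ from Proposition 5.1, together with $f=-\mathbf 1$, $I=[p]$ and $r^i=w^i=2e_i$. Every coefficient in (2.1) is $\phi(0)=0$, so the cut removes all of $\{\pm1\}^p$.

For (ii), let $X=E\cap\{\pm1\}^p$. Then

$$|X|=\prod_{j=1}^l\binom{2j}j\ge\frac{2^p}{(2l+1)^l}.$$

The removed set of each cut with $N$ rays is covered by at most $N+1$ nonempty wedges disjoint from $S$. For such a wedge $T=\zeta(\{s\in\mathbb R^{N+1}_+:\alpha^{\mathsf T}s<\beta\})$, put

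$$\Pi=\{s\in\mathbb R^{N+1}_+:\alpha^{\mathsf T}s\le\beta,\ x_1(\zeta(s))=x_2(\zeta(s))=0\}.$$

We have $T\cap X\subseteq\zeta(\Pi)\subseteq\operatorname{cl}T$, and so $\|y\circ\zeta\|^2\le\kappa$ on $\Pi$. The map $y$ is an isometry on $E$. Lemma 4.1 with $t=\lceil(\kappa p)^{1/3}\rceil=O(p^{5/6})$ gives

$$|T\cap X|\le2^{\,l+6t}\binom{N+1}{\le3t}=2^{O(p^{5/6}\log p)} .$$

Dividing $|X|$ by $N+1$ times this bound proves (ii). ∎

The same count shows that the removed set of the cut in (i) cannot be covered by fewer than $2^{p-o(p)}$ wedges of order $p+1$ that miss $S$. Theorem 3.1 therefore does not extend to two positive eigenvalues.

### 5.2 A monoid with coefficients in closed form

The set and the monoid of Theorem 5.1 are tailored to the tableau, and we give no procedure for finding them in general. With more positive eigenvalues, a fixed monoid whose coefficients are as easy to compute as those of [5] already gives an exponential saving.

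On $\mathbb R^{2k+2}$, with coordinates $(u_0,v_0,u,v)$ and $u,v\in\mathbb R^k$, let

$$\begin{aligned}
q&=1+u_0v_0+u^{\mathsf T}v,\\
C&=\{(u_0,v_0,u,v):u,v\ge0,\ u_0\ge0,\ v_0\ge u_0-2\},\\
-M&=\{(u_0,v_0,u,v)\ge0:\ 2(u_0-v_0)\le u^{\mathsf T}v\}.
\end{aligned}$$

This quadratic is again of the type treated in [5]. The set $C$ is a translated simplicial cone with apex $\nu=(0,-2,0,0)$.

**Proposition 5.2** *The set $C$ is maximal $S$-free and $M$ is an admissible monoid. Some monoidal cut from $C$ and $M$ with $k$ rays removes $2^k$ points, no two of which lie in a convex set disjoint from $S$. Removing these points takes at least $2^k/(N+1)$ hyperbolic cuts with $N$ rays.*

*Proof* The function $u^{\mathsf T}v$ is superadditive on the nonnegative orthant, so $M$ is a monoid. Since $C-\nu\subseteq-M$, we have $C-M=\nu-M$. For $w=(u_0,v_0,u,v)\in-M$,

$$q(\nu+w)=1+u_0v_0-2u_0+u^{\mathsf T}v\ge(1-\min\{u_0,v_0\})^2\ge0 .$$

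Here we use $u^{\mathsf T}v\ge0$ if $u_0\le v_0$, and $u^{\mathsf T}v\ge2(u_0-v_0)$ otherwise. Thus $C$ is $S$-free and $M$ is admissible.

Let $D\supseteq C$ be $S$-free. The coordinate directions of $v_0$, $u_j$ and $v_j$, for $j\geq1$, are recession directions of $C$ and hence of $D$. Along them $q$ is affine, with slopes $u_0$, $v_j$ and $u_j$, respectively. These slopes must be nonnegative on $D$. Moreover, $q$ attains its minimum over $D$, namely zero, at $(1,-1,0,0)\in C$. The first-order condition there reads $v_0\ge u_0-2$. Hence $D=C$.

The remaining step adapts the example of [7]. Take integer rays $r^j=w^j=(\frac92,0,3e_j,3e_j)\in-M$ for $j\in[k]$. All cut coefficients vanish, so $z(s)$ is removed for every $s\in\{0,1\}^k$. On the other hand,

$$q\Big(\nu+\sum_js_jr^j\Big)=1-9\sum_js_j(1-s_j),$$

which is at most $-5/4$ at the midpoint of two distinct binary vectors. For $f\in\operatorname{int}C$ close to $\nu$, the midpoint of any two of the $2^k$ removed points therefore lies in $S$. The last claim follows from Theorem 3.1. ∎

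To compute the coefficients, write $C-f=\{r:a_i^{\mathsf T}r\le1\text{ for all }i\}$ using the facets of $C$, and let $\phi(r)=\max_ia_i^{\mathsf T}r$. Then $\{r:\phi(r)\le\tau\}=C-\nu-\tau(f-\nu)$. As in [5, Section 5], it follows that

$$\inf_{w\in-M}\phi(r-w)=\min\{\tau:r+\tau(f-\nu)\in-M\}.$$

Evaluating the right-hand side takes a ratio test and one univariate quadratic equation.

## A Missing proofs

### A.1 Proof of Lemma 4.1

Odlyzko [12] observed that a subspace of codimension $d$ contains at most $2^{p-d}$ sign vectors. We need a version for points close to a subspace, and include a proof.

**Lemma A.1** *Let $P\in\mathbb R^{d\times p}$ have orthonormal rows, and let $u\in\mathbb R^d$ and $\varepsilon>0$. At most $2^{p-d}e^{2\varepsilon\sqrt p}$ vectors $z\in\{\pm1\}^p$ satisfy $\|Pz-u\|\le\varepsilon$.*

*Proof* Select $d$ columns of $P$ greedily, each as far as possible from the span of those already selected. After $i-1$ steps, the squared distances of the $p$ columns from this span add up to $d-i+1$. After permuting columns and applying an orthogonal transformation of $\mathbb R^d$, we may therefore assume that

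$$P_{ij}=0\ \text{ for }j<i,\qquad P_{ii}^2\ge\frac{d-i+1}p .$$

Fix $\theta>0$ and sum $\exp(-\theta\|Pz-u\|^2)$ over $z_1$, then over $z_2$, and so on. The $i$-th coordinate of $Pz-u$ depends only on $z_i,\dots,z_p$. For fixed $z_{i+1},\dots,z_p$, its two possible values differ by $2|P_{ii}|$, so one of them has absolute value at least $|P_{ii}|$. Consequently,

$$\sum_{z\in\{\pm1\}^p}e^{-\theta\|Pz-u\|^2}\le2^{p-d}\prod_{j=1}^d\big(1+e^{-\theta j/p}\big)\le2^{p-d}\exp\Big(\sum_{j\ge1}e^{-\theta j/p}\Big)\le2^{p-d}e^{p/\theta}.$$

The number of vectors in question is thus at most $2^{p-d}\exp(\theta\varepsilon^2+p/\theta)$. Take $\theta=\sqrt p/\varepsilon$. ∎

*Proof (Lemma 4.1)* We may assume that $\Pi\ne\emptyset$. The polyhedron $\Pi$ is pointed and $F$ is bounded on it, so $F(\Pi)$ is the convex hull of the images of the vertices. The columns of $G$ indexed by the support of a vertex are linearly independent. Hence each vertex has at most three nonzero coordinates.

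We use Maurey's sampling argument [13]. Write a point of $F(\Pi)$ as the expectation of $F(v)$ for a random vertex $v$, and let $\bar s$ be the average of $t$ independent copies of $v$. The expected squared distance from the point to $F(\bar s)$ is at most $\rho^2/t$. Every point of $F(\Pi)$ is therefore within distance $\varepsilon=\rho/\sqrt t$ of one of the affine subspaces

$$F_J=\{F(s):s\in\mathbb R^N,\ \operatorname{supp}s\subseteq J\},\qquad J\subseteq[N],\quad|J|\le3t .$$

Fix $J$. Let $U$ be the direction space of $F_J$, and let $W'$ be $W$ followed by the orthogonal projection onto $U^\perp$. The distance from $y(z)$ to $F_J$ equals $\|W'z-u\|$ for a fixed vector $u$. Since $\dim U\le3t$, we have $\|W'v\|\ge\|v\|$ on a subspace of dimension $d=\max\{m-3t,0\}$. Thus $W'$ has $d$ singular values that are at least one.

Let the rows of $P$ be corresponding right singular vectors, and let $z_0$ minimize $\|W'z-u\|$ over $\mathbb R^p$. Then

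$$\|P(z-z_0)\|\le\|W'(z-z_0)\|\le\|W'z-u\| .$$

The choice of $t$ gives $\varepsilon\sqrt p\le t$. By Lemma A.1, at most $2^{p-m+3t}e^{2t}\le2^{p-m+6t}$ sign vectors $z$ have $y(z)$ within distance $\varepsilon$ of $F_J$. Summing over $J$ completes the proof. ∎

### A.2 Proof of Proposition 5.1

We build a pyramid whose contact points with $S$ force every $S$-free superset to be narrow. We then check that the translates of any such superset avoid $S$.

Put $b=Ap/2+1$ and $\gamma=\mu/b$, so that $\gamma\le1/4$. In the coordinates $(x_1,x_2,y)$, the point $f=-\mathbf 1$ is $(1-b,0,0)$.

*The set $C$.* Define

$$\langle z,z'\rangle=\kappa+x_1x_1'+x_2x_2'-y^{\mathsf T}y'.$$

This function is affine in each argument, and $\langle z,z\rangle=q(z)$. Let $\omega=\sqrt{\kappa+\kappa^2/b^2}$, $\delta_1=-1$ and $\delta_j=1$ for $j=2,\dots,m$. Consider the points

$$\nu=(-b,0,0),\qquad v^{j,\pm}=\big(\kappa/b,\ \delta_j\omega,\ \pm\sqrt2\,\omega e_j\big),\quad j\in[m].$$

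Then $\langle\nu,\nu\rangle>0$, and

$$\langle\nu,v^{j,\pm}\rangle=0,\qquad q(v^{j,\pm})=0,\qquad\langle v^{j,+},v^{j,-}\rangle=4\omega^2 .$$

For two points with indices $i\ne j$ and arbitrary signs, the value is $(1+\delta_i\delta_j)\omega^2$. All these numbers are nonnegative, so $q\ge0$ on the convex hull of the points.

The vectors $(\delta_j,\pm\sqrt2e_j)$ span $\mathbb R^{m+1}$ and have a vanishing combination with positive weights. The convex hull is therefore a full-dimensional pyramid, and $(\kappa/b,0,0)$ lies in the relative interior of its base. Hence $(1-b,0,0)$ is an interior point. The preimage of the pyramid in $\mathbb R^p$ is $S$-free. By Zorn's lemma it lies in a maximal $S$-free set $C$, and $f\in\operatorname{int}C$.

*The set $C$ is narrow.* Let $c\in C$, and let $v\in C$ be a preimage of some $v^{j,\pm}$. For $0<t\le1$,

$$0\le q((1-t)v+tc)=2t(1-t)\langle v,c\rangle+t^2q(c).$$

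Dividing by $t$ and letting $t\to0$ gives $\langle v,c\rangle\ge0$. With $h=x_1(c)+b$ and $\tau=\kappa h/(b\omega)$, these inequalities read

$$\sqrt2\,|y_j(c)|\le\tau+\delta_jx_2(c),\qquad j\in[m].$$

The cases $j=1,2$ give $|x_2(c)|\le\tau$, and then $|y_j(c)|\le\sqrt2\,\tau$ for all $j$. Since $\omega\ge\sqrt\kappa$, we conclude that

$$h\ge0,\qquad|x_2(c)|\le\gamma h,\qquad\|y(c)\|\le\gamma h. \tag{A.1}$$

*The monoid is admissible.* Let $z=c+2s$ with $c\in C$ and $s\in\mathbb Z^p_+\setminus\{0\}$. We must show that $q(z)\ge0$. Put $n_j=\sum_{i\in B_j}s_i$ and $n=\sum_jn_j$. By (5.1) and (A.1),

$$x_1(z)=h-1+A\Big(n-\frac p2\Big),\qquad\|y(z)\|\le\gamma h+2\Big(\sum_jn_j^2\Big)^{1/2}\le\gamma h+2n .$$

*Case 1: $n>p/2$.* Since $p/2$ is an integer and $A\ge p+3$, we have $A(n-p/2)-1\ge2n$. Thus $x_1(z)\ge h+2n\ge\|y(z)\|$.

*Case 2: $n_j=j$ for all $j$.* Then $n=p/2$ and $x_1(z)=h-1$. Also $2(\sum_jj^2)^{1/2}\le\frac12\sqrt\kappa$. Therefore

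$$\|y(z)\|\le\tfrac14|x_1(z)|+\tfrac14+\tfrac12\sqrt\kappa\le\max\{|x_1(z)|,\sqrt\kappa\}.$$

*Case 3: $1\le n\le p/2$, and $n_j\ne j$ for some $j$.* Some integer $n_j-jn_1$ is nonzero. Otherwise $n=n_1p/2$, which forces $n_1=1$ and puts us in Case 2. All these integers have absolute value at most $lp/2<p^2$. Looking at the lowest nonzero term shows that $\sum_{j\ge2}p^{2j}(n_j-jn_1)$ is a nonzero integer. Hence $|x_2(2s)|\ge A$.

If $h\le2b$, then $\gamma h\le2\mu$, and

$$|x_2(z)|\ge A-2\mu\ge2\mu+p\ge\|y(z)\| .$$

If $h>2b$, then $h/4\ge p$, and

$$x_1(z)\ge h-b\ge h/2\ge\gamma h+p\ge\|y(z)\| .$$

In every case $\|y(z)\|^2\le\kappa+x_1(z)^2+x_2(z)^2$, that is, $q(z)\ge0$. ∎
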